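# Minimax Signal Thresholds for Tensor Factor Models with White Noise of Finite Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Factor models for tensor time series are defined with white noise but are often analyzed with independent noise. We show that the signal strength needed to estimate the loading spaces depends on the order up to which independence holds. Consider $T$ tensors of fixed order $K\ge2$, with $d$ entries, fixed Tucker ranks and factor strength $\lambda$, where $T$ is at least the largest mode dimension. Suppose that the joint moments of the noise agree up to order $q$ with those of independent Gaussian tensors of level $\sigma$, where $q$ is a multiple of four not exceeding the smallest mode dimension.

Even with one factor, no estimator of any running time is uniformly consistent when $\lambda^2/\sigma^2$ is below a small multiple of $\{d/(Tq^{K-1})\}^{1/2}$. Least squares succeeds at this level up to a factor $d^{2/q}$ and logarithms. For comparable mode dimensions and $q\asymp\log d$, the signal requirement of the TIPUP estimator is therefore optimal up to logarithms, without any hardness conjecture. For $\lambda\le\sigma$, the lower bound holds even if any $q$ of the noise tensors are exactly independent and Gaussian. At $q=4$ and for sufficiently weak factors, signal cancellation raises the necessary and sufficient sample size to order $(\sigma/\lambda)^4d^2$.

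## 1 Introduction

A tensor time series can have many entries and still be described by few parameters. The taxi traffic data of Chen, Yang and Zhang (2019), hereafter CYZ, consist of daily $69\times69\times24$ arrays. The product of these dimensions exceeds $10^5$, while their sum is 162. A factor model of Tucker form has a number of loading parameters proportional to the sum. Whether the required sample size is also governed by the sum is a basic question about the model.

CYZ follow Lam, Yao and Bathia (2011) and Wang, Liu and Chen (2019) in attributing all serial correlation to the factors. They propose two estimators based on lagged cross-products, TOPUP and TIPUP. For tensors of size $d_1\times\cdots\times d_K$, their faster rate is that of TIPUP,
$$
\frac{\sigma}{\lambda}\sqrt{\frac{d_k}{T}}+\frac{\sigma^2}{\lambda^2}\sqrt{\frac dT},\qquad d=d_1\cdots d_K. \tag{1}
$$
It holds when the signal does not cancel in an inner product, and it involves the product of the dimensions.

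Han, Chen, Yang and Zhang (2020) remove the product from the final error by iterative projection, but it remains in their condition for initialization. They show that this condition is necessary for polynomial-time methods in certain regimes, assuming that hypergraphic planted clique detection is hard. This agrees with the usual account of tensor PCA, in which the product is a computational obstacle that exhaustive search avoids (Richard and Montanari, 2014; Hopkins, Shi and Steurer, 2015; Zhang and Xia, 2018).

That account assumes independent noise. The model of CYZ is defined with uncorrelated noise, and much of factor analysis restricts dependence through moments of bounded order (Bai, 2003; Barigozzi et al., 2022). In this paper we study noise that behaves like independent Gaussian noise up to order $q$. Under the dimension conditions in the abstract, the minimax threshold for $\lambda^2/\sigma^2$ is
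$$
b_q=\sqrt{\frac{d}{T\,q^{K-1}}}, \tag{2}
$$
up to logarithms and a factor $d^{2/q}$, which is bounded for $q\gtrsim\log d$. When all $d_k$ are of order $n$, our results have three consequences.

1. At any fixed order $q$, the product of the dimensions is an information-theoretic obstacle. In the one-factor model, TIPUP is within a factor of order $n^{2/q}$ of the optimal threshold. For $q\asymp\log n$ it is within logarithms.
2. The product can be replaced by the sum if and only if $q\gtrsim n$. This statement has no logarithmic loss.
3. At $q=4$, signal cancellation is costly for every estimator. For $\lambda/\sigma$ below a small multiple of $1/\log T$, the required sample size is of order $(\sigma/\lambda)^4d^2$ when cancellation is allowed. Order $(\sigma/\lambda)^4dn$ suffices when it is excluded.

The dependence on $q$ in (2) has the form of the known tradeoff between signal strength and computing time in tensor PCA (Bhattiprolu, Guruswami and Lee, 2017; Wein, El Alaoui and Moore, 2019; Hastings, 2020). The corresponding lower bounds concern restricted methods, such as polynomials of low degree (Kunisky, Wein and Bandeira, 2019). Ours concern all estimators. Auddy and Yuan (2021) show that heavy tails narrow the gap between tensor SVD and polynomial-time estimators. The mechanism here is dependence, and it operates even with Gaussian marginals.

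Our lower bounds build on results that turn nearly $q$-wise independent laws into exactly $q$-wise independent ones (Alon, Goldreich and Mansour, 2003; O'Donnell and Zhao, 2018). Holmgren and Wein (2021) use limited independence to study the low-degree method. We take the combination of duality and hypercontractivity from O'Donnell and Zhao. Their general bound contains a factor $e^q$, which is too large to give (2). Lemma 2 below avoids it by using a different norm at each polynomial degree. Our upper bound adapts the symmetric tensor powers used by Hastings (2020) to lagged cross-products.

Section 2 fixes notation, Section 3 defines the noise classes, and Section 4 describes the estimators. Section 5 states the results and their limitations. The proofs are in Appendix A.

## 2 Preliminary: tensor notation

Write $d_{\min}$ and $d_{\max}$ for the smallest and largest $d_k$. We use $\otimes$ for the tensor product, $\odot$ for the Kronecker product, $\times_k$ for multiplication along mode $k$, and $\mathrm{mat}_k$ for the mode-$k$ unfolding. Tensors are identified with vectors when we take inner products or covariances. A *unit product tensor* has the form $u_1\otimes\cdots\otimes u_K$ with unit vectors $u_k$.

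The spectral norm is $\|\cdot\|_{\rm S}$, and the Euclidean or Hilbert–Schmidt norm is $\|\cdot\|$. For a scalar random variable, $|Y|_m=(\mathbb E|Y|^m)^{1/m}$. The order $K\ge2$ is fixed. The constants $c,C$ may change from line to line and never depend on $q,T,\lambda,\sigma$ or the dimensions.

## 3 A Tensor Factor Model with White Noise of Finite Order

We observe
$$
\mathcal X_t=\mathcal M_t+\mathcal E_t,\qquad \mathcal M_t=\mathcal F_t\times_1A_1\times_2\cdots\times_KA_K,\qquad t=1,\dots,T,
$$
where $A_k$ is a deterministic $d_k\times r_k$ matrix of rank $r_k$. The target is the orthogonal projection $P_k$ onto its column space. The one-factor model is
$$
\mathcal X_t=\lambda f_t\,u_1\otimes\cdots\otimes u_K+\mathcal E_t,\qquad \|u_k\|=1. \tag{3}
$$

The following conditions are understood conditionally on the factor path. The first is the assumption in the theory of CYZ.

**Condition A:** *The $\mathcal E_t$ are independent centered Gaussian tensors with covariances $\Sigma_t\preceq\sigma^2I$.*

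**Condition A($q$):** *Every collection of at most $q$ of the tensors $\mathcal E_t$ satisfies Condition A.*

**Condition M($q$):** *The joint moments of the entries of $(\mathcal E_1,\dots,\mathcal E_T)$ agree, up to total degree $q$, with those of a process satisfying Condition A.*

Condition A implies A($q$), which implies M($q$). Condition M(2) says that the noise is centered and white with bounded covariance. Both families of conditions become stronger as $q$ grows.

## 4 Estimation procedures

Fix a number of lags $h_0$ and put
$$
\widehat\Theta_h=\frac1{T-h}\sum_{t=h+1}^T\mathcal X_{t-h}\otimes\mathcal X_t,\qquad \widehat\Theta=(\widehat\Theta_1,\dots,\widehat\Theta_{h_0}).
$$
Define $\Theta$ in the same way from $\mathcal M_t$. Let $\tau_k$ be the $r_k$-th singular value of $\mathrm{mat}_k(\Theta)$, the quantity that measures signal strength for TOPUP. The ranks are taken as known.

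**(i) Least squares method:** Let $(\widehat P_1,\dots,\widehat P_K)$ maximize
$$
\big\|\widehat\Theta\times_{j=1}^{2K}P_j'\big\| \tag{4}
$$
over orthogonal projections $P'_k=P'_{k+K}$ of rank $r_k$. This gives the best Tucker approximation of $\widehat\Theta$ with shared loadings. It does not use $q$, $\lambda$ or $\sigma$. We do not claim that it can be computed in polynomial time.

**(ii) TIPUP method:** Let $\widehat P^*_k$ project onto the leading $r_k$ left singular vectors of
$$
\mathrm{TIPUP}_k=\Big(\frac1{T-h}\sum_{t=h+1}^T\mathrm{mat}_k(\mathcal X_{t-h})\,\mathrm{mat}_k(\mathcal X_t)^\top,\ h=1,\dots,h_0\Big).
$$
Let $\tau_k^*$ be the $r_k$-th singular value of the noiseless version of this matrix. Signal cancellation means that $\tau_k^*$ is much smaller than $\tau_k$. In model (3) they are equal.

## 5 Theoretical Results

We measure the strength of a factor path as follows.

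**Condition S:** *$T^{-1}\sum_t\|\mathcal M_t\|^2\le C_0\lambda^2$ and $\min_k\tau_k\ge\lambda^2/8$.*

One example in model (3) is the Gaussian AR(1) process with unit variance and coefficient $1/2$. Another is the *paired process*
$$
f_{2j-1}=\epsilon_j|g_{2j-1}|,\qquad f_{2j}=\epsilon_j|g_{2j}|, \tag{5}
$$
built from independent uniform signs $\epsilon_j$ and standard normal variables $g_t$. Their average lag-one products converge to $1/2$ and $1/\pi$, respectively. Both satisfy Condition S with $h_0=1$ and $C_0=3$, with probability tending to one as $T\to\infty$.

**Lower bounds for all estimators:** The first two theorems assert that, for every $k$,
$$
\inf_{\widetilde P_k}\ \sup\ \mathbb P\big\{\|\widetilde P_k-P_k\|_{\rm S}\ge1/2\big\}\ge0.4. \tag{6}
$$
The infimum is over all estimators, which may know $q,\lambda,\sigma$ and the law of the factors. The supremum is over orthonormal loadings and the stated class of noise laws. The noise is independent of the factors.

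**Theorem 1.** *Let $2\le q\le\min(d_{\min},T)$. There is $c>0$, depending only on $K$, such that (6) holds in model (3) in each of the following cases.*

*(i) The vector $(f_1,\dots,f_T)$ is centered Gaussian with covariance at most $\gamma I$, and $\gamma\lambda^2\le c\,\sigma^2b_q$. The noise ranges over the laws whose moments up to order $q$ are those of an i.i.d. $N(0,\sigma^2)$ array.*

*(ii) The factor is (5), $\lambda\le\sigma$, and $\lambda^2\le c\,\sigma^2b_q$. The noise ranges over the laws satisfying A($q$).*

Part (i) applies to every set of noise assumptions that involves only moments up to order $q$ and admits i.i.d. $N(0,\sigma^2)$ noise. It allows $\lambda/\sigma$ to diverge and $T$ to be much smaller than $d$.

At order four, cancellation gives a stronger bound.

**Theorem 2.** *Let $d_{\min}\ge8$ and $T\ge4$. There are a constant $c>0$, depending only on $K$, and a factor process with $r_1=\dots=r_K=2$ with the following properties. Condition S holds with $h_0=1$ and $C_0=3$, with probability tending to one as $T\to\infty$. Moreover, (6) holds over the class A(4) whenever*
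$$
\lambda\le c\,\sigma/\log T\qquad\text{and}\qquad \lambda^2\le c\,\sigma^2d/\sqrt T .
$$

**Theoretical property of least squares:** Put $L=\log(ed_{\max}/q)$ and
$$
\Lambda_4=d^{1/2},\qquad \Lambda_q=d^{2/q}L^{(K+1)/2}\quad\text{for } q=8,12,\dots.
$$

**Theorem 3.** *Let $q\le d_{\min}$ be a positive multiple of 4, and let $T\ge\max(d_{\max},4h_0)$. Suppose Conditions M($q$) and S hold. For $\alpha\in(0,1)$ there is $C$, depending only on $K$, the ranks, $h_0$, $C_0$ and $\alpha$, such that $\lambda^2\ge C\sigma^2\Lambda_qb_q$ implies*
$$
\max_k\|\widehat P_k-P_k\|_{\rm S}\le C\sqrt{\frac{d_{\max}}T}\Big(\frac\sigma\lambda+\frac{\sigma^2}{\lambda^2}\Big)
$$
*with probability at least $1-\alpha$, conditionally on the factor path.*

**Theoretical property of TIPUP:** The bound (1) extends to finite order with an additional factor.

**Theorem 4.** *Let $q$ be a positive multiple of 4, and let $T\ge\max(d_{\max},4h_0)$. Suppose Conditions M($q$) and S hold and $\tau_k^*\ge\lambda^2/8$. Then, conditionally on the factor path,*
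$$
\mathbb E\|\widehat P_k^*-P_k\|_{\rm S}\le C\,q\,d_k^{2/q}\Big(\frac\sigma\lambda\sqrt{\frac{d_k}T}+\frac{\sigma^2}{\lambda^2}\sqrt{\frac dT}\Big),
$$
*where $C$ depends only on $h_0$ and $C_0$.*

**The minimax risk:** Consider all models (3) that satisfy M($q$) and in which Condition S, with $h_0=1$ and $C_0=3$, has probability at least $0.99$. Let $R_q$ be the infimum of those $\delta$ for which some estimator has $\mathbb P\{\|\widetilde P_k-P_k\|_{\rm S}>\delta\}\le1/4$ throughout this class.

**Corollary 1.** *Suppose $n=d_{\min}$ is sufficiently large, $d_{\max}\le C_1n$, $T\ge d_{\max}$, and $q\le n$ is a positive multiple of 4. With constants depending only on $K$ and $C_1$,*
$$
R_q\ge\frac12\quad\text{if }\lambda^2\le c\,\sigma^2b_q,\qquad\quad
R_q\asymp\sqrt{\frac nT}\Big(\frac\sigma\lambda+\frac{\sigma^2}{\lambda^2}\Big)\quad\text{if }\lambda^2\ge C\sigma^2\Lambda_qb_q .
$$
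*For $\lambda\le\sigma$, the same holds with A($q$) in place of M($q$).*

Thus $q$ determines the threshold, but it does not affect the rate above the threshold.

**A comparison of the orders:** Assume the dimension conditions of Corollary 1.

For $\log n\le q\le n$, we have $\Lambda_q\lesssim\log^{(K+1)/2}n$, so the threshold is determined up to logarithms. Also
$$
b_q\asymp\sqrt{n/T}\,(n/q)^{(K-1)/2},
$$
and $\Lambda_q$ is bounded when $q\asymp n$. The threshold $\sqrt{n/T}$ suggested by counting parameters is therefore attainable exactly when $q\gtrsim n$.

For $q\lesssim\log n$, Theorem 4 shows that TIPUP is consistent in model (3) once $\lambda^2/\sigma^2\gg qn^{2/q}\sqrt{d/T}$. Here the first term of its bound is negligible because $d\ge n^2$ and $T\ge n$. At $q\asymp\log n$, unlimited computation can improve on this requirement by at most logarithms.

For $q=4$, ranks two and $\lambda\le c\sigma/\log T$, Theorems 2 and 3 give the threshold $\lambda^2/\sigma^2\asymp d/\sqrt T$. This is also the level at which the rate of Wang, Liu and Chen (2019), derived under different assumptions, becomes small. It corresponds to $T\asymp(\sigma/\lambda)^4d^2$. Without cancellation, Theorem 4 requires only $T\gg(\sigma/\lambda)^4dn$.

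**Remark: Spurious factors.** Each lower bound constructs pure noise within total variation distance $0.1$ of a factor model with random loadings. Under the same conditions, any test for the presence of factors has worst-case error probabilities summing to at least $0.9$.

**Remark: Limitations.** The least favorable noise has long-range dependence that is invisible up to order $q$. The lower bounds therefore do not cover classes that also impose mixing or martingale conditions. For fixed $q$, apart from the case in Theorem 2, the bounds leave a gap of at most $d^{2/q}$ times logarithms. For $\lambda>\sigma$, the lower bound is proved under M($q$) only. It cannot hold under A($q$) for all $K$ and $T$, because one exactly Gaussian noise tensor already permits exhaustive search when $\lambda^2\gg\sigma^2d_{\max}$.

## Appendix A: Proof of the theorems

By rescaling we take $\sigma=1$. We use two standard inequalities.

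A polynomial $p$ of degree at most $q$ in independent uniform signs satisfies $|p|_2\le e^q|p|_1$ (O'Donnell, 2014, Theorem 9.22). By the central limit theorem, the same holds for independent standard normal variables. Interpolation gives $|p|_{r/(r-1)}\le e^{2q/r}|p|_1$ for $r\ge2$. Hence, for $p\ge0$ and any $Y$,
$$
|\mathbb E\,pY|\le e^{2q/r}\,|Y|_r\,\mathbb Ep. \tag{7}
$$

Next, let $G$ be a centered Gaussian matrix with both dimensions at most $D$, and put $v=\max(\|\mathbb EGG^\top\|_{\rm S},\|\mathbb EG^\top G\|_{\rm S})$. Integrating the tail bound for matrix Gaussian series (Tropp, 2012) gives
$$
\big|\,\|G\|_{\rm S}\big|_m\le C\sqrt{(m+\log D)\,v},\qquad m\ge1. \tag{8}
$$

We begin with the lower bounds. The first lemma is the usual duality for a truncated moment problem.

**Lemma 1.** *Let $\mathsf Q$ be the standard Gaussian law on $\mathbb R^N$ or the uniform law on $\{\pm1\}^N$. Let $\mathsf P$ be a law on the same space with finite moments, and let $0<\varepsilon<1$. Suppose $\mathbb E_{\mathsf P}p\le(1+\varepsilon)\mathbb E_{\mathsf Q}p$ for every polynomial of degree at most $q$ that is nonnegative on this space. Then there is a law $\nu$ such that $(1-\varepsilon)\mathsf P+\varepsilon\nu$ has the moments of $\mathsf Q$ up to order $q$.*

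**Proof.** On polynomial functions of degree at most $q$, define
$$
\mathcal L(p)=\varepsilon^{-1}\{\mathbb E_{\mathsf Q}p-(1-\varepsilon)\mathbb E_{\mathsf P}p\}.
$$
Then $\mathcal L(1)=1$, and $\mathcal L(p)\ge\varepsilon\mathbb E_{\mathsf Q}p>0$ for every nonzero $p\ge0$. It suffices to show that $\mathcal L$ is a convex combination of point evaluations.

Otherwise, separation in the finite-dimensional affine space of functionals taking the value 1 at the constant 1 gives a nonconstant $p$ with $p(z)\ge\mathcal L(p)$ for all $z$. Then $p-\mathcal L(p)$ is nonzero, nonnegative and annihilated by $\mathcal L$, a contradiction. $\square$

The next lemma applies to any symmetric random signal.

**Lemma 2.** *Let $S$ be a symmetric random vector with finite moments, independent of $Z\sim N(0,I)$. Let $V,V'$ be independent, each a sum of $2q$ independent copies of $S$. If $0<\varepsilon<1$ and*
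$$
\beta:=q^{-1}|\langle V,V'\rangle|_{2q}\le\varepsilon/400,
$$
*then the law of $Z+S$ is within total variation distance $\varepsilon$ of a law having the moments of $Z$ up to order $q$.*

**Proof.** Define $H_j$ by
$$
\exp\{t\langle z,s\rangle-t^2\|s\|^2/2\}=\sum_{j\ge0}t^jH_j(z;s),
$$
and put $Y_j=\mathbb E_SH_j(Z;S)$. The Gaussian change of measure and the orthogonality of Hermite polynomials give, for $p$ of degree at most $q$,
$$
\mathbb Ep(Z+S)=\mathbb Ep(Z)+\sum_{j=1}^q\mathbb E\,p(Z)Y_j .
$$
By symmetry, $Y_j=0$ for odd $j$. For even $j\le q$, choose $r=2\lceil q/j\rceil$ and $M=jr/2$. Then $r\le2q$ and $q\le M\le2q$.

Let $S_1,\dots,S_r$ be independent copies of $S$. We have
$$
\mathbb E_Z\prod_{a=1}^r\exp\{t_a\langle Z,S_a\rangle-t_a^2\|S_a\|^2/2\}=\exp\Big\{\sum_{a<b}t_at_b\langle S_a,S_b\rangle\Big\}.
$$
Extract the coefficient of $t_1^j\cdots t_r^j$, using independent uniform points $\omega_a$ on the complex unit circle. This gives
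$$
\mathbb EY_j^r=\frac1{M!}\,\mathbb E\bigg[\prod_a\omega_a^{-j}\Big(\sum_{a<b}\omega_a\omega_b\langle S_a,S_b\rangle\Big)^M\bigg]. \tag{9}
$$

Fix $\omega$. The inner sum is twice the average, over all $I\subset\{1,\dots,r\}$, of
$$
\sum_{a\in I,\,b\notin I}\omega_a\omega_b\langle S_a,S_b\rangle .
$$
Separating real and imaginary parts splits this into four terms. Up to a unimodular constant, each has the law of $\langle\sum_ac_aS_a,\sum_bc'_bS'_b\rangle$, with independent copies and $c,c'\in[-1,1]^{2q}$.

The $M$-norm of such a term is separately convex in $c$ and $c'$, so it is largest at sign vectors. There it equals $|\langle V,V'\rangle|_M$, by symmetry. The inner sum in (9) thus has $M$-norm at most $8\beta q$. Since $M!\ge(M/e)^M$ and $M\ge q$, we obtain
$$
|Y_j|_r\le(8e\beta)^{j/2}.
$$

Now let $p\ge0$. By (7) and $2q/r\le j$,
$$
\mathbb Ep(Z+S)\le\Big\{1+\sum_{i\ge1}(8e^3\beta)^i\Big\}\mathbb Ep(Z)\le(1+\varepsilon)\mathbb Ep(Z).
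$$
Lemma 1 completes the proof. $\square$

**Proof of Theorem 1.** We first reduce (6) to the construction of a spurious factor.

Take two subarrays of the same shape whose index sets are disjoint in every mode. Let $\mathsf P$ be the law, on one such subarray, of a factor model with Condition A noise, averaged over a prior on the loadings. Suppose that a noise law $\mu$ in the required class satisfies
$$
\mathrm{TV}(\mathsf P,\mu)\le0.1. \tag{10}
$$

Under one hypothesis, put $\mathsf P$ on the first subarray and, independently, $\mu$ on the second. Under the other hypothesis, exchange them. Fill all remaining entries with independent standard normal variables. Each hypothesis is a mixture of admissible models, because independent concatenation preserves the noise conditions.

The two data laws are within total variation distance $0.2$. The loading spaces under the two hypotheses are orthogonal, so their projections are at distance one. An estimate with error below $1/2$ therefore identifies the hypothesis. Every test has average error at least $(1-0.2)/2$, which proves (6).

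It remains to prove (10). Use subarrays with dimensions $m_k=\lfloor d_k/2\rfloor$. Let $x=u_1\otimes\cdots\otimes u_K$, where the $u_k$ are independent and uniform on $\{\pm m_k^{-1/2}\}^{m_k}$.

*(i)* Apply Lemma 2 to $S=\lambda f\otimes x$. In an eigenbasis of the covariance of $f$, the variable $\langle V,V'\rangle^{2q}$ is a polynomial with nonnegative coefficients in independent signs and standard normal variables. Its expectation can only increase if we replace the signs by standard normal variables and the eigenvalues by $\gamma$. With $m_0=T$, it follows that
$$
|\langle V,V'\rangle|_{2q}\le\frac{\gamma\lambda^2}{m_1\cdots m_K}\bigg|\sum_{a,b=1}^{2q}\prod_{k=0}^K(G_k^\top G_k')_{ab}\bigg|_{2q}, \tag{11}
$$
where $G_k,G'_k$ are independent standard Gaussian $m_k\times2q$ matrices.

Conditionally on all $G'_k$, the matrices $G_k^\top G'_k$ are independent and Gaussian, with covariance operators at most $\|G_k'\|_{\rm S}^2I$. Add independent Gaussian matrices to make these covariance bounds equalities. By multilinearity and Jensen's inequality, the last norm in (11) is at most
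$$
\prod_{k=0}^K\big|\,\|G'_k\|_{\rm S}\big|_{2q}\ \cdot\ \bigg|\sum_{a,b}\prod_{k=0}^K\Xi_{k,ab}\bigg|_{2q}, \tag{12}
$$
where the $\Xi_k$ are independent standard Gaussian $2q\times2q$ matrices. Since $q\le3m_k$, the $k$-th factor of the first product is at most $C\sqrt{m_k}$.

Given $\Xi_1,\dots,\Xi_K$, the sum in (12) is centered Gaussian. Because $K\ge2$, Hölder's inequality bounds its standard deviation by $\prod_{k=1}^K\|\Xi_k\|_{\ell_4}$, where $\ell_4$ is the entrywise norm. This norm is 1-Lipschitz and has mean at most $(12q^2)^{1/4}$. By Gaussian concentration, its $2q$-norm is at most $C\sqrt q$.

The last factor in (12) is therefore at most $Cq^{(K+1)/2}$, and
$$
\beta\le C\gamma\lambda^2\sqrt{Tq^{K-1}/d}=C\gamma\lambda^2/b_q .
$$
For small $c$, Lemma 2 gives (10).

*(ii)* We may assume that $T$ is even, by generating one more observation and discarding it. Use the factor (5) and independent noise $N(0,I-\lambda^2xx^\top)$. For independent standard normal $g,g'$, define
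$$
\psi(y)=\mathbb E\big[\mathrm{sign}(g)\mid\lambda g+\sqrt{1-\lambda^2}\,g'=y\big].
$$
This function is odd and bounded by one. Let $\kappa(\rho)=\mathbb E\psi(Y)\psi(Y')$ for a standard Gaussian pair with correlation $\rho$. The Hermite expansion of the sign function gives
$$
|\kappa(\rho)|\le\lambda^2|\rho|. \tag{13}
$$

The pair $(f_{2j-1},f_{2j})$ has density $1+\mathrm{sign}(f_{2j-1})\,\mathrm{sign}(f_{2j})$ relative to the standard Gaussian law. If the factors were i.i.d. standard normal, the data would be standard Gaussian. So, given $x$, the data pairs are independent with relative density
$$
1+\psi(\langle x,\mathcal X_{2j-1}\rangle)\,\psi(\langle x,\mathcal X_{2j}\rangle).
$$

The law $\mathsf P$ can consequently be generated as follows. Draw $x$ and, independently, standard Gaussian tensors $G=(G_1,\dots,G_T)$. Put
$$
w_j(x)=\psi(\langle x,G_{2j-1}\rangle)\,\psi(\langle x,G_{2j}\rangle).
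$$
Draw conditionally independent signs $\eta_j$ with means $w_j(x)$, and further independent uniform signs $\zeta_j$. Output
$$
\mathcal X_{2j-1}=\zeta_jG_{2j-1},\qquad \mathcal X_{2j}=\zeta_j\eta_jG_{2j}. \tag{14}
$$
We shall change only the conditional law of $\eta$ given $G$.

Its density relative to the uniform law is $\mathbb E_x\prod_j(1+\eta_jw_j(x))$. Let $Y_i$ be the homogeneous part of degree $i$ in $\eta$, and let $W_i$ be the sum of its squared coefficients. For an independent copy $y$ of $x$, (13) gives
$$
\mathbb E_GW_i=\binom{T/2}{i}\mathbb E\,\kappa(\langle x,y\rangle)^{2i}\le\Big(\frac{eT\lambda^4}{i}\prod_{k=1}^K\frac{i}{m_k}\Big)^i .
$$
Here we used $\mathbb E\langle u_k,u_k'\rangle^{2i}\le(2i-1)!!/m_k^i\le(i/m_k)^i$.

For $i\le q$, take $r=1+q/i$. Bonami's inequality gives $|Y_i|_r\le(q/i)^{i/2}W_i^{1/2}$. By (7), the hypothesis of Lemma 1 holds conditionally on $G$ whenever
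$$
\Delta:=\sum_{i=1}^qe^{2i}(q/i)^{i/2}W_i^{1/2}\le\varepsilon .
$$
Since $K\ge2$,
$$
\mathbb E\Delta\le\sum_{i=1}^q\big(CT\lambda^4q\,i^{K-2}/d\big)^{i/2}\le\sum_{i\ge1}(C\lambda^2/b_q)^i .
$$
Take $\varepsilon=0.05$, and choose $c$ so that $\mathbb E\Delta\le\varepsilon^2$.

When $\Delta\le\varepsilon$, replace the law of $\eta$ by the $q$-wise uniform law from Lemma 1. Choosing the admissible $\nu$ of least Euclidean norm makes this measurable in $G$. When $\Delta>\varepsilon$, use uniform signs. The total variation change is at most $2\varepsilon$.

Given $G$, any $q$ of the multipliers in (14) are now independent and uniform. Any $q$ of the output tensors are thus independent standard Gaussian tensors. This proves (10). $\square$

**Proof of Theorem 2.** We use the same reduction and again assume that $T$ is even. Put $m_k=2\lfloor d_k/8\rfloor$ and $m=\prod_km_k$, and take subarrays with dimensions $2m_k$. Let $x,x'$ be independent product tensors with sign entries as above. In every mode, $x$ uses the first $m_k$ indices and $x'$ uses the other $m_k$.

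Set $\mathcal M_t=\lambda(f_tx+f'_tx')$, with noise $N(0,I-\lambda^2xx^\top-\lambda^2x'x'^\top)$. For odd $j$, couple $(f_{2j-1},f'_{2j})$ as in (5). For even $j$, couple $(f'_{2j-1},f_{2j})$ in this way. The remaining factor values are independent standard normal variables.

By the law of large numbers,
$$
\lambda^{-2}\Theta_1\to\frac{x\otimes x'+x'\otimes x}{2\pi},\qquad \frac1{\lambda^2T}\sum_t\|\mathcal M_t\|^2\to2,
$$
uniformly in the dimensions. This verifies Condition S. The TIPUP contraction of the first limit is zero.

The representation (14) holds with
$$
w_j(x,x')=\psi(\langle x,G_{2j-1}\rangle)\,\psi(\langle x',G_{2j}\rangle)
$$
for odd $j$, and with $x,x'$ exchanged for even $j$. Regard $w_j$ as a vector in $L^2$ of the prior, and let $W$ be the Gram matrix of these vectors. Given $G$, the $\eta_j$ have mean zero, and $\mathbb E(\eta_i\eta_j\mid G)=W_{ij}$ for $i\ne j$.

Consider the covariance kernel $\kappa(\langle x,y\rangle)$ on the group $\prod_k\{\pm1\}^{m_k}$. Its eigenfunctions are the characters. Its eigenvalues are nonnegative and sum to $\kappa(1)\le\lambda^2$. Since $\kappa$ is odd, only characters of odd degree in every mode occur.

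Permuting coordinates within modes preserves the eigenvalues. As each $m_k$ is even, every nonzero eigenvalue has multiplicity at least $m$. The kernel therefore has operator norm at most $\lambda^2/m$. The operator $\mathbb E_G\,w_jw_j^\top$ is a tensor product of two such kernels, so its norm is at most $\lambda^4/m^2$.

Symmetrization and (8), applied in the span of the $w_j$, give the inequality of Rudelson (1999),
$$
\mathbb E\|W\|_{\rm S}\le2\Big\|\sum_j\mathbb Ew_jw_j^\top\Big\|_{\rm S}+C\log T\ \mathbb E\max_j\|w_j\|^2 .
$$
We have $\psi(y)=2\Phi(\lambda y/\sqrt{1-\lambda^2})-1$, where $\Phi$ is the normal distribution function. Hence $|\psi(y)|\le\lambda|y|$ for $\lambda\le1/2$. It follows that $\|w_j\|^2$ is at most $\lambda^4$ times a product of two $\chi^2_m/m$ variables. Thus
$$
\mathbb E\|W\|_{\rm S}\le C\lambda^4(T/d^2+\log^3T).
$$
Take $\varepsilon=0.05$. For small $c$, the event $\|W\|_{\rm S}\le\varepsilon/2$ has probability at least $1-\varepsilon$.

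On this event, put $A=-(1-\varepsilon)\varepsilon^{-1}(W-\mathrm{diag}\,W)$. Both $W$ and its diagonal are positive semidefinite, so $\|A\|_{\rm S}\le1/2$. The spectral norm is submultiplicative under entrywise products. The entrywise function $\sin(\pi A/2)$ therefore has norm at most $\sinh(\pi/4)<1$.

Let $\nu$ be the law of the signs of a centered Gaussian vector with covariance $I+\sin(\pi A/2)$. By the arcsine formula, $\nu$ has mean zero and covariance $I+A$. Mix the conditional law of $\eta$ with $\nu$, using weights $1-\varepsilon$ and $\varepsilon$. The resulting signs are pairwise independent and uniform. Off the event, use uniform signs.

Any four time points contain at most two complete pairs. Because of the independent $\zeta_j$, their multipliers in (14) are independent and uniform given $G$. The output satisfies A(4), and (10) holds. $\square$

We turn to the upper bounds, working conditionally on the factor path.

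**Lemma 3.** *Suppose M($q$) holds, $q\le d_{\min}$ is a multiple of 4, and $T\ge d_{\max}$. Put $\theta=\Lambda_qb_q$. For $h\ge1$ and fixed $w\in\mathbb R^T$,*
$$
\mathbb E\sup_{x,y}\Big|\sum_{t>h}\langle\mathcal E_{t-h},x\rangle\langle\mathcal E_t,y\rangle\Big|\le CT\theta,\qquad
\mathbb E\sup_x\Big|\sum_tw_t\langle\mathcal E_t,x\rangle\Big|\le C\|w\|\sqrt{T\theta}.
$$
*The suprema are over unit product tensors, and $C$ depends only on $K$.*

**Proof.** For $q=4$, the claims follow from $\mathbb E\|\sum_t\mathcal E_{t-h}\otimes\mathcal E_t\|^2\le Td^2$ and $\mathbb E\|\sum_tw_t\mathcal E_t\|^2\le d\|w\|^2$. Let $q=4p\ge8$, and put $\ell=\lceil q/L\rceil$ and $s=\ell L$.

*Step 1: matrices that bound the suprema.* For mode $k$, index orthonormal bases by vectors $\mathbf a$ of $d_k$ nonnegative integers with sum $\ell$, and with sum $\ell-1$. Define maps from the first space to the second by
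$$
R_{k,i}\,e_{\mathbf a}=\sqrt{a_i/\ell}\ e_{\mathbf a-\mathbf 1_i},
$$
where $\mathbf 1_i$ is the $i$-th coordinate vector and the value is zero if $a_i=0$. Then
$$
\sum_iR_{k,i}^\top R_{k,i}=I,\qquad\sum_iR_{k,i}R_{k,i}^\top=\rho_kI,\qquad\rho_k=\frac{d_k+\ell-1}{\ell}\le\frac{2d_k}\ell .
$$
For a unit vector $u$, the vector $\phi_\ell(u)$ with coordinates $\sqrt{\ell!/\mathbf a!}\,u^{\mathbf a}$ has norm one, and $R_{k,i}\phi_\ell(u)=u_i\phi_{\ell-1}(u)$.

For a set $J$ of modes, define
$$
B(\mathcal E)=\sum_{\mathbf i}\mathcal E_{\mathbf i}R_{\mathbf i},\qquad
R_{\mathbf i}=\Big(\bigodot_{k\in J}R_{k,i_k}\Big)\odot\Big(\bigodot_{k\notin J}R_{k,i_k}^\top\Big).
$$
For every unit product tensor $x$, there are unit vectors $\xi,\xi'$ with $\xi^\top B(\mathcal E)\xi'=\langle\mathcal E,x\rangle$ for all $\mathcal E$. The two suprema are therefore bounded by the spectral norms of
$$
H=\sum_{t>h}B(\mathcal E_{t-h})\odot B(\mathcal E_t)^\top\qquad\text{and}\qquad H_w=B\Big(\sum_tw_t\mathcal E_t\Big).
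$$

We have $\sum R_{\mathbf i}^\top R_{\mathbf i}=v_1I$ and $\sum R_{\mathbf i}R_{\mathbf i}^\top=v_2I$, where $v_1=\prod_{k\notin J}\rho_k$ and $v_2=\prod_{k\in J}\rho_k$. Choose $J$ by assigning each mode in turn to the side with the smaller current product. The ratio of the two products stays at most $\max_k\rho_k$. Hence
$$
v_1v_2\le Cd/\ell^K,\qquad(v_1+v_2)^2\le Cd\,d_{\max}/\ell^{K+1}. \tag{15}
$$

Let $D$ be the product of the two dimensions of $B$. Then $H$ is $D\times D$, and $H_w$ has rank at most $\sqrt D$. Counting multi-indices gives
$$
\log D\le2K\ell\log(2ed_{\max}/\ell)\le Cs .
$$
If $\ell=1$, then $D=d$. If $\ell\ge2$, then $s\le2q$. In both cases $D^{2/q}\le Cd^{2/q}$.

*Step 2: transfer to Gaussian noise.* The traces of $(HH^\top)^p$ and $(H_wH_w^\top)^p$ are polynomials of degree at most $q$ in the noise. Their expectations equal those under a Condition A process.

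Add independent Gaussian tensors to that process to make every covariance equal to $I$. Denote the resulting matrices by $H^\circ,H_w^\circ$. Since $h\ge1$, the original Gaussian matrices are their conditional expectations. Bounding each trace by rank times spectral norm and applying Jensen's inequality gives
$$
\mathbb E\|H\|_{\rm S}\le D^{2/q}\big|\,\|H^\circ\|_{\rm S}\big|_{2p},\qquad
\mathbb E\|H_w\|_{\rm S}\le D^{1/q}\big|\,\|H_w^\circ\|_{\rm S}\big|_{2p}. \tag{16}
$$
By (8), the last norm is at most $C\|w\|\sqrt{s(v_1+v_2)}$.

*Step 3: the quadratic term.* As in CYZ, divide the pairs $(t-h,t)$ into two families of disjoint pairs. It suffices to bound $\sum_tB_t\odot B_t'^\top$, with at most $T$ terms, where all $B_t,B_t'$ are independent copies of $B$ evaluated at a standard Gaussian tensor. Put
$$
U=v_2\Big\|\sum_tB_t^\top B_t\Big\|_{\rm S}+v_1\Big\|\sum_tB_tB_t^\top\Big\|_{\rm S}.
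$$
Given the $B_t$, each of
$$
\sum_tB_t\odot B_t'^\top,\qquad\sum_tB_t^\top B_t',\qquad\sum_tB_tB_t'^\top
$$
is Gaussian, with parameter $v\le U$ in (8). For example, the two variance matrices of the middle sum are $v_2\sum_tB_t^\top B_t$ and $\sum_{\mathbf i}R_{\mathbf i}^\top(\sum_tB_tB_t^\top)R_{\mathbf i}$. The spectral norm of each sum thus has $2p$-norm at most $C\sqrt{s|U|_{2p}}$.

The matrices $B_\pm=(B\pm B')/\sqrt2$ are again independent copies of $B$, and
$$
B^\top B-B'^\top B'=B_+^\top B_-+B_-^\top B_+ .
$$
By Jensen's inequality, the same bound, with a different constant, applies to $\sum_t(B_t^\top B_t-v_1I)$. It likewise applies to $\sum_t(B_tB_t^\top-v_2I)$. Consequently
$$
|U|_{2p}\le2Tv_1v_2+C(v_1+v_2)\sqrt{s|U|_{2p}} .
$$
Solving gives $|U|_{2p}\le C\{Tv_1v_2+s(v_1+v_2)^2\}$, and so
$$
\big|\,\|H^\circ\|_{\rm S}\big|_{2p}\le C\big\{\sqrt{sTv_1v_2}+s(v_1+v_2)\big\}.
$$
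By (15) and $T\ge d_{\max}$, each term in braces is at most
$$
CL\sqrt{Td/\ell^{K-1}}\le CL^{(K+1)/2}\,Tb_q .
$$
Substitution in (16) proves both claims. $\square$

**Proof of Theorem 3.** Let $N=\widehat\Theta-\Theta$, and put $\|N\|_{\rm inj}=\max_h\sup_{x,y}|\langle N_h,x\otimes y\rangle|$, with the supremum over unit product tensors.

Expand $\mathcal M_t$ in a fixed orthonormal basis of the signal space, which has dimension $\prod_kr_k$. Each coefficient series has norm at most $\lambda\sqrt{C_0T}$. Lemma 3 bounds the two linear parts and the quadratic part of $N$, giving
$$
\mathbb E\|N\|_{\rm inj}\le C(\lambda\sqrt\theta+\theta),\qquad\theta=\Lambda_qb_q. \tag{17}
$$

Set $P_{k+K}=P_k$. Applying either $P_j$ or $P_j^\perp=I-P_j$ in each of the first $2K$ modes decomposes the tensor space into $2^{2K}$ orthogonal blocks. Let $\Pi$ project onto the blocks with at most one factor $P_j^\perp$. Its rank is at most $Cd_{\max}$.

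Under M(4), the terms $\mathcal E_{t-h}\otimes\mathcal E_t$ are uncorrelated over $t$ and have covariance at most $I$. Together with the bound on the coefficient series, this gives $\mathbb E\langle N,A\rangle^2\le C(1+\lambda^2)/T$ for every fixed tensor $A$ of norm one. Thus
$$
\mathbb E\|\Pi N\|^2\le Cd_{\max}(1+\lambda^2)/T. \tag{18}
$$

Let $\widetilde\Theta=\widehat\Theta\times_{j=1}^{2K}\widehat P_j$, $\Delta=\widetilde\Theta-\Theta$ and $\delta=\max_k\|\widehat P_k-P_k\|_{\rm S}$. The least squares property gives $\|\Delta\|^2\le2\langle N,\Delta\rangle$. Since $\widehat P_k^\perp\mathrm{mat}_k(\widetilde\Theta)=0$ and $\tau_k\ge\lambda^2/8$,
$$
\delta\le8\|\Delta\|/\lambda^2. \tag{19}
$$

Consider a block of $(I-\Pi)\Delta=(I-\Pi)\widetilde\Theta$. It contains two factors $P_i^\perp$ and $P_j^\perp$ in different modes. Its norm is therefore at most
$$
\|P_i^\perp\widehat P_i\|_{\rm S}\,\|\widetilde\Theta\times_jP_j^\perp\|\le\delta\|\Delta\|.
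$$
Its mode ranks are at most the $r_k$. Expanding it in an orthonormal product basis bounds its inner product with $N$ by $C\|N\|_{\rm inj}\,\delta\|\Delta\|$. Summing over blocks and using (19), we obtain
$$
\|\Delta\|^2\le2\|\Pi N\|\,\|\Delta\|+C\lambda^{-2}\|N\|_{\rm inj}\|\Delta\|^2 .
$$

If $\lambda^2/\theta$ is sufficiently large, (17) makes the last coefficient at most $1/2$ with probability at least $1-\alpha/2$. Then $\|\Delta\|\le4\|\Pi N\|$. Markov's inequality with (18), followed by (19), proves the theorem. $\square$

**Proof of Theorem 4.** Let $\Delta$ be $\mathrm{TIPUP}_k$ minus its noiseless version, and write $q=4p$. Let $\mathbb E_A$ denote expectation under the Condition A process with matching moments. Then
$$
\mathbb E\|\Delta\|_{\rm S}^{2p}\le\mathbb E\,\mathrm{tr}(\Delta\Delta^\top)^p=\mathbb E_A\mathrm{tr}(\Delta\Delta^\top)^p\le d_k\,\mathbb E_A\|\Delta\|_{\rm S}^{2p}.
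$$
For a Gaussian polynomial of degree at most two with values in a normed space, the $L^m$ norm is at most $Cm$ times the $L^1$ norm (de la Peña and Giné, 1999, Section 3.2). Hence $\mathbb E\|\Delta\|_{\rm S}\le Cq\,d_k^{2/q}\,\mathbb E_A\|\Delta\|_{\rm S}$.

Under Condition A, the energy bound in Condition S and $h_0\le T/4$, Theorem 2 of CYZ gives
$$
\mathbb E_A\|\Delta\|_{\rm S}\le C\big(\lambda\sqrt{d_k/T}+\sqrt{d/T}+d_k/T\big).
$$
The third term is at most the second because $T\ge d_k$. The singular subspace bound $\|\widehat P_k^*-P_k\|_{\rm S}\le2\|\Delta\|_{\rm S}/\tau_k^*$ finishes the proof. $\square$

**Proof of Corollary 1.** The first assertion follows from Theorem 1. For M($q$), use the AR(1) factor, for which $\gamma=3$. For A($q$), use (5). The upper bound in the second assertion is Theorem 3.

For the matching lower bound, put $\delta_0=\sqrt{n/T}\,(\lambda^{-1}+\lambda^{-2})$. It is bounded in the stated range, since $b_q\ge\sqrt{n/T}$ and $T\ge n$. Use the AR(1) factor and i.i.d. standard Gaussian noise, and fix all loadings except $u_k$.

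Diagonalizing the temporal covariance reduces the informative data to independent vectors $N(0,I+\lambda^2\gamma_tu_ku_k^\top)$ with $\gamma_t\le3$. Two loading projections at distance $\delta$ give Kullback–Leibler divergence
$$
\frac{\delta^2}2\sum_t\frac{\lambda^4\gamma_t^2}{1+\lambda^2\gamma_t}\le Cn\,\delta^2/\delta_0^2 .
$$
For a small constant $a>0$, a volume argument gives $e^{cn}$ rank-one projections with pairwise distances between $a\delta_0$ and $Ca\delta_0$. Fano's inequality then yields $R_q\ge c\delta_0$ for sufficiently large $n$. $\square$
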